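# Knowing Only Your Own Work: The Worst-Case Price of Memoryless Handoffs under Interface Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a decentralized workflow can approach a centralized router in the interface-constrained semi-Markov decision process (IC-SMDP) of Li et al. Their approximate information state (AIS) conditions ask each agent to predict its own invocation, with reward error $\varepsilon$ and transition error $\delta$. Their value-gap bound vanishes with these errors. We show that a further term is unavoidable, and we determine its order.

Take $N\ge2$ agents, invocation rewards in $[0,1]$, and an effective horizon of $H$ invocations. Let an agent decline a task at the cost of one step discounted by $1-1/\Gamma$, where $2\le H\le\Gamma$. With $\delta$ measured in total variation, the gap of the best randomized memoryless workflow, in the worst case over instances and starting states, is

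$$\Theta\Big(\min\Big\{H,\ \varepsilon H+\delta H^2+H^2\,\frac{\log N}{\log\Gamma}\Big\}\Big).$$

The lower bound rests on a spanning-tree inequality for commute times of non-reversible Markov chains. For two agents, the new term is also necessary under a fixed initial distribution. Finally, for fixed $N,H$ and $\varepsilon=\delta=0$, a register of $\Theta(\log\log\Gamma)$ bits carried with the task is necessary and sufficient to make the worst-case gap polynomially small in $1/\Gamma$.

## 1 Introduction

A multi-agent workflow moves an artifact among specialists and must repeatedly decide who works on it next. This decision can be made in two ways.

A *centralized* router sees the artifact and compares all the agents. In a *sequential decentralized* workflow, the current holder decides from its own partial view. Li, Zhang, Zhou, Chen and Yan [1] formalize the second regime as an IC-SMDP and give a learning algorithm, IC-$Q$. They identify the price of decentralization with an AIS gap, which in our normalization has order $\varepsilon H+\delta H^2$.

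Their AIS conditions have a feature with no single-agent counterpart. Agent $i$ must be able to predict the outcome of its own work, but it need not know what anyone else would achieve. This is a natural requirement across vendor boundaries. One might also expect it to suffice, since an agent that expects to do poorly can pass the task on.

This paper determines how well that works under three conditions: (i) one agent holds the artifact at a time, (ii) its decision depends only on its current observation, and (iii) it may decline at a small cost. We find that the loss decays only logarithmically as declining becomes cheaper.

**Why existing results do not settle the question.** Four lines of work are closest.

- *Approximate information states.* The bounds of [2] concern a representation that predicts the outcome of every available action. The multi-agent extension [3] uses a coordinator acting on common information. Tightness of the order $\varepsilon H+\delta H^2$ is standard; see [4]. These bounds have no term that survives when the approximation errors vanish.
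- *Memoryless control and stopping.* Randomization helps memoryless controllers [5], and very small transition probabilities can substitute for memory [6]. Memoryless selection in a single pass is studied in [7]. Our workflows may revisit agents and may choose the route from their observations.
- *Stretch of random walks.* Coppersmith, Doyle, Raghavan and Snir [8] show that every random walk on $N$ points with symmetric costs has stretch at least $N-1$. That bound concerns a worst pair of points. We compare a sequence of walks, along which the worst pair can change, so we need a version that can be iterated.
- *Memoryless communication.* Arunachalam and Podder [9] study deterministic and quantum protocols whose only memory is a message register. Our main theorem concerns randomized protocols with no register, where the resource is time.

**Contributions.** In the model of §2 we prove the following.

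- *The worst-case gap.* We give upper and lower bounds for memoryless workflows that match up to universal constants in all five parameters (Theorem 1).
- *A fixed initial distribution.* The logarithmic barrier holds for two agents even when the workflow is tuned to the initial distribution. Deterministic workflows can lose $\Omega(H)$ however cheap declining is (Theorem 2).
- *Memory at execution time.* For fixed $N,H$ and exact interfaces, we determine the register length needed for a polynomially small gap, up to a factor $2+o(1)$ (Theorem 3).

## 2 The IC-SMDP with a Right to Decline

### 2.1 Formal framework

**States and invocations.** There are $N\ge2$ agents and a finite artifact space $\mathcal M$. Agent $i$ observes $\phi_i(m)$. The latent and private states of [1] are taken to be trivial.

When agent $i$ *works* on $m$, it earns expected discounted reward $R(m,i)\in[0,1]$. The next artifact and the duration $\tau\ge1$ have law $P(\cdot\mid m,i)$. The primitive discount is $\gamma$, and every invocation satisfies $\mathbb E\gamma^\tau\le\bar\gamma$. Write

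$$H=\frac1{1-\bar\gamma},\qquad \Gamma=\frac1{1-\gamma},\qquad \Lambda=\frac{\ln\Gamma}{\ln N}.$$

We assume $2\le H\le\Gamma$ throughout.

**The centralized router.** As in the latent SMDP of [1], its infinite-horizon value is given by

$$V^\star(m)=\max_iQ^\star(m,i),\qquad Q^\star(m,i)=R(m,i)+\mathbb E[\gamma^\tau V^\star(m')\mid m,i].$$

Both functions take values in $[0,H]$.

**Workflows.** Under a *memoryless workflow* $\pi$, the holder $i$ draws an operation and a successor from a distribution $\pi_i(\cdot\mid\phi_i(m))$ on

$$\{\mathsf{work},\mathsf{pass}\}\times([N]\cup\{\mathsf{STOP}\}).$$

A pass takes one primitive step, earns nothing, and leaves the artifact unchanged. Passing is a privilege that we add, so the lower bounds also hold without it. The parameter $\bar\gamma$ and the AIS conditions below refer only to work.

A *$B$-tag workflow* also carries a register with $B$ possible values. It starts blank, and each holder may read and overwrite it. Such a register can simulate private memories with $B$ joint states.

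**Objective.** Let $V^\pi(m,j)$ be the value when agent $j$ initially holds $m$. Define

$$\operatorname{Gap}(\pi)=\max_{m,j}\,[V^\star(m)-V^\pi(m,j)].$$

### 2.2 AIS structure

**Assumption 1 (AIS conditions).** For some $\varepsilon,\delta\in[0,1]$ and some $\hat R_i,\hat P_i$, all $m$ and $i$ satisfy

$$|R(m,i)-\hat R_i(\phi_i(m))|\le\varepsilon,\qquad d_{\rm TV}\big(P(\cdot\mid m,i),\hat P_i(\cdot\mid\phi_i(m))\big)\le\delta.$$

These are conditions (B1)–(B2) of [1] in total variation. An instance is *exact* if it satisfies them with $\varepsilon=\delta=0$.

**Example.** Let $m=(u_1,u_2)\in\{0,1\}^2$. Agent $i$ sees $u_i$. Its work earns $u_i$ and produces a uniform artifact after a fixed duration. This instance is exact. Yet $V^\star(0,1)-V^\star(0,0)=1$, and agent 1 cannot distinguish these artifacts.

The value-gap corollary in [1, §4.3] would make $V^\star$ a function of agent 1's observation. It therefore needs more than (B1)–(B2) as printed. It would suffice for each observation to predict *every* agent's invocation. We keep the printed conditions and ask what they do guarantee.

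## 3 A Decentralized Softmax Workflow

Let $q_i(o)$ be $\hat R_i(o)+\int\gamma^\tau V^\star(m')\,d\hat P_i(m',\tau\mid o)$, clipped to $[0,H]$. Assumption 1 gives

$$|q_i(\phi_i(m))-Q^\star(m,i)|\le\zeta:=\varepsilon+\delta H.\tag{1}$$

Thus each agent has an accurate score for itself. What remains is to bring the artifact to a high scorer.

> **Algorithm 1 (softmax by declining).** Set $\beta=\frac12\ln\Gamma$. On observing $o$, agent $i$ works with probability $\exp(-\beta(1-q_i(o)/H))$ and otherwise passes. In both cases the successor is uniform on $[N]$.

This is ordinary rejection sampling from a Gibbs distribution. Exponential local rates are used similarly in random-access scheduling [10]. The new content is the converse: no other pattern of handoffs improves the worst-case order.

## 4 The Worst-Case Value Gap

### 4.1 Main theorems

**Theorem 1 (price of memoryless handoffs).** Let $N\ge2$, $2\le H\le\Gamma$ and $\varepsilon,\delta\in[0,1]$.

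(a) On every instance satisfying Assumption 1, Algorithm 1 has

$$\operatorname{Gap}\le\min\{H,\ 2\varepsilon H+2\delta H^2+5H^2/\Lambda\}.$$

(b) There is a finite exact instance on which every memoryless workflow has

$$\operatorname{Gap}\ge10^{-6}\min\{H,\ H^2/\Lambda\}.$$

(c) Over instances satisfying Assumption 1 and memoryless workflows,

$$\sup_{\rm instances}\ \inf_\pi\ \operatorname{Gap}(\pi)=\Theta\Big(\min\Big\{H,\ \underbrace{\varepsilon H+\delta H^2}_{\text{representation}}+\underbrace{H^2\,\frac{\ln N}{\ln\Gamma}}_{\text{comparison}}\Big\}\Big),$$

with universal constants.

Like the corollary in [1], this theorem is uniform over starting states. For two agents the initial distribution can be fixed in advance.

**Theorem 2 (fixed initial distribution).** Let $N=2$ and $2\le H\le\Gamma$. There is an exact instance with $O(\log^3\Gamma)$ artifacts and a distribution $\rho_0$ such that every memoryless $\pi$ and every $j$ satisfy

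$$\mathbb E_{m\sim\rho_0}[V^\star(m)-V^\pi(m,j)]\ge10^{-6}\min\{H,\ H^2/\log_2\Gamma\}.$$

There is also an exact instance with a fixed $\rho_0$ on which every deterministic memoryless workflow loses at least $10^{-6}H$.

**Theorem 3 (workflows with a register).** Let $N\ge2$ and $2\le H\le\Gamma$.

(a) Given $B$, put $n=NB$ and $Z=\big(1+2n\ln(16(n+2)\Gamma)\big)^{n(n+2)}$. On some exact instance, every $B$-tag workflow has $\operatorname{Gap}\ge10^{-6}\min\{H,H^2/Z\}$.

(b) Every exact instance has a workflow with $O(N^2\log\Gamma)$ tags and $\operatorname{Gap}=O(NH^2\log\Gamma/\Gamma)$.

Consequently, fix $N$, $H$ and $c\in(0,1)$, and let $\Gamma\to\infty$. Guaranteeing gap at most $\Gamma^{-c}$ on all exact instances requires $(\frac12-o(1))\log_2\log\Gamma$ register bits, and $(1+o(1))\log_2\log\Gamma$ bits suffice.

**Proof outline and technical novelty.** In the hard instances, one specialist sees a quality level $x$ and everyone else sees a lower level $y$. An observation does not tell its owner whether it is the specialist. The overlapping views resemble Rubinstein's electronic mail game [11]. Three difficulties arise.

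(i) *Routes can depend on levels.* Suppose agents on a ring pass clockwise at even levels and counterclockwise at odd levels. A specialist one level above the others gets the artifact straight back, so it competes with one neighbor instead of $N-1$ agents. To obtain a factor of $N$, we compare three levels at a time.

(ii) *The costs must multiply.* We attach a metric to each level and track the geometric mean of its minimum spanning tree. Lemmas 3 and 4 show that this quantity grows by $\Omega(N)$ for every two levels that the workflow reliably distinguishes. It can grow by at most $\Gamma$ overall.

(iii) *The workflow could stay at the few levels it handles well.* We make the level diffuse. Steering it then requires losses of the same order as those being avoided. This gives the factor $H^2$.

### 4.2 Discussion of the bound

**Exact self-prediction behaves like a transition error.** The comparison term effectively replaces $\delta$ by $\delta+\ln N/\ln\Gamma$. For $\eta<10^{-6}H$, guaranteeing gap $\eta$ on exact instances with memoryless workflows takes $\Gamma=N^{\Theta(H^2/\eta)}$.

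**Training cannot remove the term.** The lower bounds allow full knowledge of the instance. They apply to any learner that outputs a memoryless workflow, whatever its sample size or training communication. The greedy output of IC-$Q$ is deterministic, so the second part of Theorem 2 applies to it. We make no claim about the estimation terms in [1], and our upper bounds concern the existence of workflows rather than their sample complexity.

## 5 The Hard Instances

**Searches and tests.** A *rule* gives each agent a decision distribution for every integer level, and for every tag if tags are allowed. A *search* runs the rule on a fixed artifact until someone works or the search aborts. We represent the discount on passes by aborting each pass independently with probability $1/\Gamma$. A pass to $\mathsf{STOP}$ also aborts. The *entry* is the first holder, together with the tag.

In the *test* $(x,y,i)$, where $y\le x$, agent $i$ sees $x$ and all others see $y$. The search *succeeds* if it ends with $i$ working. Its *drop* is $0$ on success and $x-y$ otherwise.

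**Tables.** Fix an integer $L\ge1$. A *table* $\theta$ assigns to each $x\in[L]$ a distribution $\theta(x)$ on tests $(x,y,i)$ with $0\le y\le x$. A table *defeats* a rule if, for at least $L/4$ levels $x\in[L]$, the expected drop under $\theta(x)$ is at least $1/64$ from every entry.

Put $K=\min\{\lfloor H\rfloor,L\}$. To *deal* a test from level $u$ using $\theta$, draw $x=u+\xi$ with $\xi\sim\operatorname{Bin}(2K,\frac12)-K$. Return a sample from $\theta(x)$ if $x\in[L]$, and return $(x,x,1)$ otherwise.

**The instance $\mathcal I(\mathcal T)$.** Let $\mathcal T$ be a finite set of tables. An artifact consists of a test and a list $s$ of fewer than $K$ tables from $\mathcal T$. Each agent observes its own level and $s$. Work by an agent observing $(u,s)$ has the following effect.

- If $s=(\theta,s')$, the reward is $0$. The next artifact has a test dealt from $u$ using $\theta$, and list $s'$.
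- If $s$ is empty, the reward is $\psi(u)$, where $\psi(u)$ is $(u+L)/(3L)$ clipped to $[0,1]$. The next artifact has test $(u,u,1)$ and the empty list.

Durations are independent of everything else and satisfy $\mathbb E\gamma^\tau=\bar\gamma$. A law on two consecutive positive integers achieves this because $\bar\gamma\le\gamma$.

Tables $\theta_1,\dots,\theta_K$ determine an initial distribution. Draw $Y_0$ uniformly from $\{1-L,\dots,2L\}$, deal a test from $Y_0$ using $\theta_1$, and attach the list $(\theta_2,\dots,\theta_K)$. Let $\mathcal M$ be the finite set of artifacts reachable from these distributions. The outcome of work depends only on the worker's observation, so the instance is exact.

**Proposition 1.** Suppose every rule in some class is defeated by a table in $\mathcal T$. Let $\pi$ be a workflow on $\mathcal I(\mathcal T)$ that uses a rule from this class for each list $s$. Then one of the initial distributions above satisfies, for every $j$,

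$$\mathbb E[V^\star(m)-V^\pi(m,j)]\ge\frac{H}{26000}\min\Big\{1,\frac H{2L}\Big\}.$$

If $|\mathcal T|=1$, this distribution does not depend on $\pi$.

## 6 Conclusion

When agents can predict only their own work, the worst-case gap of memoryless workflows contains a comparison term of order $\min\{H,H^2\log N/\log\Gamma\}$. Rejection sampling attains this order, and a short register makes the term decay polynomially. We have not determined whether the factor $\log N$ is necessary under a fixed initial distribution, or the leading constant in the register length.

## Appendix A: Upper Bounds

Write $q_i=q_i(\phi_i(m))$. In this appendix passes are discounted directly, without aborts.

**Lemma 1.** Consider a workflow that never stops and that blanks its tag after work. Suppose that, from every artifact and holder with a blank tag, the next worker $I$ and the number $n$ of preceding passes satisfy $\mathbb E[\max_iq_i-q_I]\le\Delta$ and $\mathbb En\le\bar n$. Then

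$$\operatorname{Gap}\le H(2\zeta+\Delta+H\bar n/\Gamma).$$

*Proof.* Let $g\ge0$ be the gap. Using $1-\gamma^n\le n/\Gamma$ and (1),

$$V^\pi(m,j)\ge\mathbb E[\gamma^nQ^\star(m,I)]-\bar\gamma g\ge V^\star(m)-2\zeta-\Delta-H\bar n/\Gamma-\bar\gamma g.$$

Rearrange and maximize over $m,j$. ∎

**Proof of Theorem 1(a).** Put $u_i=(\max_lq_l-q_i)/H$. The first holder $j$ works with probability at most $e^{-\beta u_j}$. This contributes at most $u_je^{-\beta u_j}\le1/(e\beta)$ to $\mathbb Eu_I$.

If it passes, the worker has law $w_i=e^{-\beta u_i}/A$, where $A=\sum_ie^{-\beta u_i}\ge1$. Then

$$\beta\sum_iw_iu_i=-\sum_iw_i\ln w_i-\ln A\le\ln N.$$

So Lemma 1 applies with $\Delta=H(1/e+\ln N)/\beta$ and $\bar n=e^\beta=\sqrt\Gamma$. Since $\sqrt\Gamma\ge\ln\Gamma$,

$$\operatorname{Gap}\le2\zeta H+H^2\,\frac{2\ln N+2/e+1}{\ln\Gamma}\le2\zeta H+\frac{5H^2}\Lambda.$$

The bound $H$ is immediate. ∎

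**Proof of Theorem 3(b).** Let $b=\lceil\log_2\Gamma\rceil$. Give agent $i$ the $b$-bit score $\min\{\lfloor2^bq_i/H\rfloor,2^b-1\}$. Agent 1 starts as champion, and agents $2,\dots,N$ challenge in turn.

Each pair compares scores from the most significant bit down, passing the artifact back and forth as in the bitwise protocol of [9]. The tag holds the two identities, the bit position, one score bit and a constant-size status. The final champion works and blanks the tag.

This uses $O(N^2b)$ tags. Apply Lemma 1 with $\zeta=0$, $\Delta=H/\Gamma$ and $\bar n=O(Nb)$. ∎

## Appendix B: How Many Levels Can One Rule Distinguish?

Fix a rule. For $y<x$, say that $x$ *beats* $y$ if some entry distribution gives success probability at least $7/8$ on each of the $N$ tests $(x,y,i)$. A set of levels is *resolved* if every member beats every smaller member.

### B.1 Memoryless rules

Let $a_x(i)$ be the probability that agent $i$ works at level $x$. Let $P_x(i,j)$ be the probability that it passes to $j$ without an abort. Put $h_x(i)=1-\sum_jP_x(i,j)$, so that $h_x(i)\ge\max\{a_x(i),1/\Gamma\}$.

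Let $e_x(u,v)$ be the probability that the chain $P_x$, started at $u$, halts before reaching $v$. Set $e_x(v,v)=0$, and write $e_x(\nu,v)$ for the average over $u\sim\nu$.

The strong Markov property gives $1-e_x(u,w)\ge(1-e_x(u,v))(1-e_x(v,w))$. Hence $e_x$ satisfies the triangle inequality. Also,

$$\kappa_x:=\min_{u\ne v}e_x(u,v)\in[1/\Gamma,1].$$

**Lemma 2.** If $x$ beats $y$, then:

1. Some $\nu$ has $e_y(\nu,i)\le1/8$ for all $i$.
2. $\sum_jP_x(i,j)e_y(j,i)\le h_x(i)/7$ for all $i$.
3. $\kappa_y\le1/4$ and $\kappa_x\ge2\kappa_y$.
4. $e_y(v,u)\le\frac87e_x(u,v)$ for all $u,v$.

*Proof.* Decompose the search into excursions from $i$. Its success probability on $(x,y,i)$ from $\nu$ is

$$(1-e_y(\nu,i))\cdot\frac{a_x(i)}{h_x(i)+\sum_jP_x(i,j)e_y(j,i)}.$$

Both factors are at most $1$, so both are at least $7/8$. Since $a_x(i)\le h_x(i)$, parts 1 and 2 follow.

For part 3, choose $v$ with $\nu(v)\le1/2$. Then $\kappa_y/2\le e_y(\nu,v)\le1/8$. Next, part 2 gives $\sum_{j\ne u}P_x(u,j)\le h_x(u)/(7\kappa_y)$. Halting before leaving $u$ prevents reaching any $w\ne u$. Therefore

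$$e_x(u,w)\ge\frac{h_x(u)}{h_x(u)+\sum_{j\ne u}P_x(u,j)}\ge\frac{\kappa_y}{\kappa_y+1/7}\ge2\kappa_y.$$

For part 4, fix $v$ and put $f(w)=e_y(v,w)$. Multiply $f(w)\le f(j)+e_y(j,w)$ by $P_x(w,j)$ and sum over $j$. Part 2 and $f\le1$ give

$$f\le P_xf+\tfrac87h_x.$$

The function $g(w)=e_x(w,v)$ satisfies $g=P_xg+h_x$ away from $v$. Thus $F=f-\frac87g$ vanishes at $v$ and satisfies $F\le P_xF$ elsewhere. All row sums of $P_x$ are below $1$, so $F$ cannot have a positive maximum. ∎

Part 3 has the following consequence.

> **(∗)** A sequence of levels in which each beats the next has at most $1+\log_2\Gamma$ terms.

To gain the factor $\log N$, we need a finer potential. For a symmetric function $d$ on $[N]^2$ that is zero on the diagonal and positive elsewhere, define

$$\Phi(d)=\min_{\text{spanning trees }T}\Big(\prod_{\{u,v\}\in T}d(u,v)\Big)^{1/(N-1)}.$$

This quantity is monotone and homogeneous of degree one. It is attained by any minimum spanning tree.

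The next lemma is a product form of the stretch bound of [8]. Its cut-counting step follows the idea used for minimum $k$-cuts in [12].

**Lemma 3 (spanning-tree stretch).** Let $M$ be an irreducible Markov chain on $[N]$, with stationary law $\omega$ and expected commute times $C(u,v)$. Put $W=\sum_{i,j}\omega_iM(i,j)d(i,j)$. Then

$$W\,\Phi(C)\ge(N-1)\,\Phi(d).$$

*Proof.* Let $F(U)=\sum_{i\in U,\,j\notin U}\omega_iM(i,j)$ be the long-run rate of exits from $U$. If $U$ contains exactly one of $u,v$, then every round trip $u\to v\to u$ exits $U$. The renewal–reward theorem gives $F(U)\ge1/C(u,v)$.

Let $d_1\le\dots\le d_{N-1}$ be the edge lengths of a minimum spanning tree for $d$. Let $C_1\le\dots\le C_{N-1}$ be those of a minimum spanning tree $T$ for $C$.

Fix $t\ge0$ and let $p=|\{k:d_k>t\}|$. By Kruskal's algorithm, the graph of pairs with $d\le t$ has $p+1$ components. Choose $p$ edges of $T$ that join these components into a tree. Root that tree and match each non-root component to its parent edge.

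The $p$ matched edges are distinct, and each has exactly one endpoint in its component. Summing over components $U$,

$$\sum_{d(i,j)>t}\omega_iM(i,j)\ \ge\ \sum_UF(U)\ \ge\sum_{k:\,d_k>t}\frac1{C_k},$$

because the last sum consists of the $p$ smallest reciprocals. Integrating over $t$ gives $W\ge\sum_kd_k/C_k$. The AM–GM inequality completes the proof. ∎

**Lemma 4.** A resolved set of a memoryless rule has at most $3+4\Lambda$ elements.

*Proof.* For $N\le8$, use (∗) and $\log_2\Gamma\le3\Lambda$. Now assume $N\ge9$. Put $d_x(u,v)=e_x(u,v)+e_x(v,u)$, so that $2/\Gamma\le\Phi(d_x)\le2$.

Take members $z<y<x$ of the resolved set, with $x$ not its largest element. We claim that

$$\Phi(d_x)\ge\tfrac38(N-1)\,\Phi(d_z).\tag{2}$$

Since $y$ beats $z$, Lemma 2(4) gives $e_z(i,j)\le\frac87e_y(j,i)$. Since $x$ beats both levels, Lemma 2(2) then gives

$$\sum_jP_x(i,j)\,d_z(i,j)\le\Big(\frac17+\frac8{49}\Big)h_x(i)\le\frac13h_x(i).\tag{3}$$

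Some level beats $x$, so there is $\nu$ with $e_x(\nu,v)\le1/8$ for all $v$. Restart $P_x$ from $\nu$ whenever it halts. This gives the irreducible chain $M(i,j)=P_x(i,j)+h_x(i)\nu(j)$.

Let $r=\sum_i\omega_ih_x(i)$ be its stationary restart rate. By (3) and $d_z\le2$, its mean $d_z$-cost per step satisfies $W\le\frac73r$.

Starting from $u$, the expected number of restarts until $v$ is reached equals

$$\frac{e_x(u,v)}{1-e_x(\nu,v)}\le\frac87e_x(u,v).$$

By renewal–reward, a round trip has $rC(u,v)$ restarts in expectation. Hence $rC\le\frac87d_x$. Lemma 3 now yields

$$(N-1)\Phi(d_z)\le\tfrac73r\,\Phi(C)\le\tfrac83\Phi(d_x),$$

which proves (2).

Write the resolved set as $x_1<\dots<x_n$. We may assume $n\ge4$. Put $t=\lfloor(n-2)/2\rfloor$ and apply (2) along $x_1,x_3,\dots,x_{2t+1}$. Since $\frac38(N-1)\ge\sqrt N$, we obtain $N^{t/2}\le\Gamma$. Thus $n\le2t+3\le4\Lambda+3$. ∎

### B.2 Rules with tags

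This part adapts the rounding argument for probabilistic automata in [13]. It uses the following forest formula [14].

Consider a finite chain with $n$ transient states that is absorbed almost surely. A *forest* chooses one outgoing edge at each transient state without creating a cycle. Its weight is the product of these $n$ transition probabilities. The probability of absorption at $w$ from $u$ is the total weight of forests leading from $u$ to $w$, divided by the total weight of all forests.

**Lemma 5.** A resolved set of a $B$-tag rule has at most $Z$ elements.

*Proof.* A search has $n=NB$ transient states. From each there are $n+2$ outcomes: a transient state, work, or abort.

Mix each row with the uniform distribution on these outcomes, with weight $1/(16\Gamma)$. The original search takes at most $\Gamma$ steps in expectation. By coupling, its outcome probabilities change by at most $1/16$. Every entry $p$ is now at least $1/(16(n+2)\Gamma)$.

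The *type* of a level records $\lfloor2n\ln(1/p)\rfloor$ for its $n(n+2)$ modified entries. There are at most $Z$ types.

Suppose $x$ beats a level $y$ of the same type. The modified chains for $(x,y,1)$ and $(x,y,2)$ agree entrywise within a factor $e^{1/(2n)}$. By the forest formula, their outcome probabilities agree within a factor $e$.

Start both chains from the entry distribution witnessing that $x$ beats $y$. In the second chain, agent 2 works with probability at least $13/16$, and agent 1 works with probability at least $13/(16e)$. These sum to more than $1$, a contradiction. So members of a resolved set have distinct types. ∎

### B.3 Defeating tables

**Lemma 6.** For each $L$ and $N$ there is a finite set $\mathcal T$ such that every rule whose resolved sets have size at most $L/2$ is defeated by a table in $\mathcal T$.

*Proof.* Call $x\in[L]$ *safe* if one entry distribution gives success probability at least $7/8$ on all tests $(x,y,i)$ with $0\le y<x$. The safe levels form a resolved set, so at least $L/2$ levels are unsafe.

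At an unsafe level, the minimax theorem gives a distribution on these tests under which every entry fails with probability greater than $1/8$. For each $x$, fix a finite $1/16$-net, in total variation, of the distributions on these tests. Let $\mathcal T$ be the product of the nets.

Some table in $\mathcal T$ then has failure probability at least $1/16$ at every unsafe level and from every entry. Each failure has drop at least $1$. ∎

The next argument follows the analysis of distance to monotonicity in [15].

**Lemma 7.** Let $N=2$. A single table defeats every rule for which each sequence of levels, each beating the next, has at most $L/2$ terms.

*Proof.* Give $(x,x-g,i)$ probability $1/(4g^2)$ for $1\le g\le x$ and $i\in\{1,2\}$. These probabilities sum to less than $1$. Put the remaining mass on $(x,x,1)$. If $x$ does not beat $x-g$, the two corresponding tests contribute at least $1/(32g)$ to the expected drop from every entry.

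Call $x\in[L]$ *exposed* if, for some $1\le w\le x$, it fails to beat more than half of $x-1,\dots,x-w$. At an exposed level the expected drop is at least $\frac w2\cdot\frac1{32w}=\frac1{64}$.

If all levels are exposed, we are done. Otherwise let $x_1$ be the largest unexposed level. Given $x_t$, let $x_{t+1}$ be the largest unexposed level in $[L]$ that $x_t$ beats. This process stops at some $x_n$ with $n\le L/2$. Set $x_{n+1}=0$.

Each level strictly between $x_{t+1}$ and $x_t$ is exposed or is not beaten by $x_t$. At most half are of the second kind, since $x_t$ is unexposed. All levels above $x_1$ are exposed. Hence at least $(L-n)/2\ge L/4$ levels are exposed. ∎

## Appendix C: Proof of Proposition 1

**Choosing the tables.** Choose them backwards, for $k=K,\dots,1$. The list $(\theta_{k+1},\dots,\theta_K)$ determines the rule that $\pi$ uses in the $k$-th search. Choose $\theta_k$ to defeat that rule. Let $E_k\subseteq[L]$ be the resulting set of at least $L/4$ levels.

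**An auxiliary process.** Run the $K$ searches. Let $X_k$ be the specialist's level in search $k$, let $D_k$ be the drop, and put $Y_k=X_k-D_k$. After an abort or a stop, continue from level $Y_k$ with an arbitrary fixed entry. Then

$$X_k=Y_{k-1}+\xi_k,$$

where $\xi_k$ is independent of the past.

The workflow earns nothing unless it completes $K$ invocations. If it does, that invocation and all later ones pay $\psi(Y_K)$. Its expected value is therefore at most $\bar\gamma^{K-1}H\,\mathbb E\psi(Y_K)$.

Let $S_t$ denote an independent sum of $t$ copies of $\xi$. A router that always picks the specialist earns $\bar\gamma^{K-1}H\,\mathbb E\psi(Y_0+S_K)$. Also $\bar\gamma^{K-1}\ge(1-1/H)^{H-1}\ge1/e$. It therefore suffices to bound $\mathbb E\psi(Y_0+S_K)-\mathbb E\psi(Y_K)$ from below.

We use two facts about $S_t$. For $0\le t\le K$, its variance is $Kt/2\le L^2/2$, so

$$\mathbb P(|S_t|\le L)\ge\tfrac12.\tag{4}$$

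For $t\ge1$, unimodality and the central binomial estimate give

$$d_{\rm TV}(S_t,S_t+1)=\mathbb P(S_t=0)\le(\pi Kt)^{-1/2}.\tag{5}$$

**The total drop is large.** Put $\mathcal D=\sum_{k=1}^K\mathbb ED_k$. Given the past and $X_k=x\in[L]$, the test has law $\theta_k(x)$, and the entry has already been chosen. Therefore

$$64\,\mathcal D\ge\sum_k\mathbb P(X_k\in E_k).\tag{6}$$

By (4) and the uniform law of $Y_0$, each $x\in[L]$ has $\mathbb P(Y_0+S_k=x)\ge1/(6L)$. Hence $\mathbb P(Y_0+S_k\in E_k)\ge1/24$.

Fix $k$, and set $f_s(u)=\mathbb P(u+S_{k-s}\in E_k)$ for $0\le s\le k$. Then $\mathbb Ef_s(X_s)=\mathbb Ef_{s-1}(Y_{s-1})$. For $1\le s<k$, (5) gives

$$|f_s(X_s)-f_s(Y_s)|\le\frac{D_s}{\sqrt{\pi K(k-s)}}.$$

Telescoping yields

$$\mathbb P(X_k\in E_k)\ge\frac1{24}-\sum_{s=1}^{k-1}\frac{\mathbb ED_s}{\sqrt{\pi K(k-s)}}.$$

Sum over $k$ and use $\sum_{t=1}^K(\pi Kt)^{-1/2}\le2$. With (6), this gives $64\mathcal D\ge K/24-2\mathcal D$. Thus $\mathcal D\ge K/1584$.

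**Drops cost value.** Put $v_k(u)=\mathbb E\psi(u+S_{K-k})$. The function $\psi$ is nondecreasing and has slope $1/(3L)$ on $[-L,2L]$. A positive drop occurs only when $0\le Y_k<X_k\le L$. So (4) gives $v_k(X_k)-v_k(Y_k)\ge D_k/(6L)$. Telescoping again,

$$\mathbb E\psi(Y_0+S_K)-\mathbb E\psi(Y_K)=\sum_{k=1}^K\mathbb E[v_k(X_k)-v_k(Y_k)]\ge\frac{K}{9504\,L}.$$

Finally, $9504e<26000$ and $K/L\ge\min\{1,H/(2L)\}$. ∎

## Appendix D: Proofs of the Lower Bounds

**Theorem 1(b).** Take $L=\lceil6+8\Lambda\rceil\le15\max\{1,\Lambda\}$. Lemmas 4 and 6 supply the hypothesis of Proposition 1. The result follows from

$$\min\{1,H/(2L)\}\ge\tfrac1{30}\min\{1,H/\Lambda\}$$

and $30\cdot26000<10^6$. ∎

**Theorem 1(c).** It remains to supply the standard examples for $\varepsilon$ and $\delta$. In both, the artifact names a uniformly random preferred agent. This name is hidden from everyone and is redrawn after each invocation. Durations are as in §5. Under any workflow, each worker is the preferred agent with probability $1/N\le1/2$.

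In the first example, work pays $\varepsilon$ if done by the preferred agent and $0$ otherwise. Assumption 1 holds, and the gap is at least $\varepsilon H/2$.

In the second, work pays $1$. However, work by a non-preferred agent leads with probability $\delta$ to a visible absorbing artifact of reward $0$. Assumption 1 again holds. The router earns $H$, while a workflow earns at most

$$\frac1{1-\bar\gamma(1-\delta/2)}=\frac H{1+\bar\gamma\delta H/2}.$$

Since $\bar\gamma\ge1/2$, the gap is at least $\frac18\min\{H,\delta H^2\}$. The largest of these two bounds and part (b) matches part (a) up to a universal constant. ∎

**Theorem 2.** For $N=2$ we have $\Lambda=\log_2\Gamma$. Take $L=\lceil6+8\Lambda\rceil$. By (∗) and Lemma 7, a single table defeats all memoryless rules. Proposition 1 gives the bound with a fixed initial distribution.

Reachable levels have absolute value $O(L^2)$. There are $O(L^2)$ reachable tests with $y<x$, and at most $L$ lists. Hence $|\mathcal M|=O(L^3)$.

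Now consider a deterministic rule. If $x$ beats some level, both agents work with probability $1$ at $x$, so $\kappa_x=1$. By Lemma 2(3), no level beats $x$. A sequence in which each level beats the next therefore has at most two terms. Apply Lemma 7 and Proposition 1 with $L=4$. ∎

**Theorem 3(a) and the register length.** Take $L=2\lfloor Z\rfloor$ and apply Lemmas 5 and 6 and Proposition 1. This proves part (a).

For fixed $N$, $H$ and $c$, gap at most $\Gamma^{-c}$ forces $\ln Z\ge c\ln\Gamma-O(1)$. If $B\le\ln\Gamma$, then $\ln Z=O(B^2\log\log\Gamma)$. So in every case

$$B=\Omega\big(\sqrt{\log\Gamma/\log\log\Gamma}\big).$$

Part (b) achieves gap at most $\Gamma^{-c}$, for large $\Gamma$, with $B=O(\log\Gamma)$. Taking logarithms gives the stated register lengths. ∎
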